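# What is gained by knowing the null probabilities when multinomial populations are compared in a large number of groups?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two categorical populations are compared in each of $k$ groups, with at least two observations per population and group. The hypothesis of homogeneity in all groups leaves $k$ probability vectors unspecified. We ask how much better a test could be if they were known. Departures are measured by the sum of the squared Euclidean distances, whose unbiased estimator $T$ was proposed as a test statistic by Alba-Fernández, Jiménez-Gamero and Ariza-López. We prove that every test with a given guaranteed power at distance $\rho$ is matched by a test that compares $T$ with a constant. The latter has no larger type I error at any null point, and it guarantees the same power at distance $\rho+O(1+\sqrt{\rho+k})$. This is a finite sample result, valid for any number of categories. For fixed sample sizes and a common null vector with positive entries, $T$ attains the best exponential rate of the type I error. Every inequivalent additive statistic, including the chi-square and likelihood ratio statistics, is strictly worse. Under the assumptions of those authors, their three tests also attain the local maximin power of a test that knows the null point. Finally, in the fixed design we consider all symmetric statistics with zero null mean and nonnegative mean. Up to scale, $T$ is the only one that is exponentially optimal for detecting small values of its own mean if and only if one of the two sample sizes is even.

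## 1 Introduction

### 1.1 Motivation

Consider independent vectors of counts in $d\ge 2$ categories,
$$
N_{1r}\sim\mathcal M(n_{1r};p_r),\qquad N_{2r}\sim\mathcal M(n_{2r};q_r),\qquad n_{1r},n_{2r}\ge2,\quad 1\le r\le k,
$$
and the hypothesis $H_0: p_r=q_r$ for all $r$. For instance, the populations may be men and women, and the groups may be ages. When there are many small groups, the common vectors $\pi_r=p_r=q_r$ are nuisance parameters that cannot be estimated consistently.

Alba-Fernández, Jiménez-Gamero and Ariza-López [1] found in simulations that the chi-square and likelihood ratio tests do not keep their level in this setting. Both recover it when they are standardized with the true $\pi_r$, which is not feasible. Those authors therefore dropped the chi-square weights and used $T=\sum_r T_r$ (divided by $\sqrt k$), where
$$
T_r=\|\hat p_r-\hat q_r\|^2+\frac{\|\hat p_r\|^2-1}{n_{1r}-1}+\frac{\|\hat q_r\|^2-1}{n_{2r}-1},\qquad \hat p_r=\frac{N_{1r}}{n_{1r}},\quad \hat q_r=\frac{N_{2r}}{n_{2r}}. \tag{1}
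$$
Writing $\theta=(p_r,q_r)_{r\le k}$, the mean of $T$ is
$$
D(\theta)=\sum_{r=1}^k\|p_r-q_r\|^2 .
$$

This raises the question of what was given up for feasibility. Call an *oracle* a statistician who is told $\pi=(\pi_1,\dots,\pi_k)$, may use any test, and has to control the type I error only at $\pi$. Can the oracle detect smaller values of $D$? Two classical facts suggest so. Nuisance parameters usually cost efficiency when their number grows with the data. Moreover, quadratic statistics are usually inferior to the likelihood ratio at small levels [7]. We will see that neither loss occurs here, and we determine how far this singles out $T$.

### 1.2 Related work

The paper [1] studies the null distribution and the consistency of its tests, but not their optimality. The hypothesis $H_0$ is a conditional independence hypothesis. Sample complexities for testing it in total variation are given in [2, 10]. Rates for the case $k=1$ are given in [9], and rates for the homogeneity of many binomial proportions in [8]. These results hold up to unspecified constants.

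Sharp constants and error exponents are known for testing the uniformity of one large multinomial [6, 11, 12]. There the null hypothesis is simple and the total number of observations from the multinomial grows. Optimal exponents for a single two-sample problem with growing samples are obtained in [5, 15]. None of these results covers a growing number of nuisance parameters with bounded samples.

Two of our tools are borrowed. Gaussian priors are least favourable for quadratic tests in the Gaussian white noise model [4, 13]. The Gaussian, or Hubbard–Stratonovich, transform writes ferromagnetic Curie–Weiss–Potts laws as mixtures of product laws; see Liggett, Steif and Tóth [14, Theorem 1.2 and Corollary 1.3]. The representation in Section 2 is a two-sample version of that result. The same paper shows that three-body interactions can destroy the representation, which is the closest precedent we know for Section 4. The comparison with the oracle and the characterization by parity appear to be new.

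### 1.3 Outline

Section 2 shows that $T$ is an exact likelihood ratio statistic. Section 3 compares it with the oracle, and Section 4 studies its uniqueness. Section 5 gives a numerical example and Section 6 concludes. Formal statements and proofs are collected in the Appendix.

We use the following notation. $P_\theta$ is the law of the data, written $P_\pi$ at a null point, and $\Theta(\rho)=\{\theta:D(\theta)\ge\rho\}$. Tests may be randomized. The *guaranteed power* of a test $\phi$ on a set is the infimum of $E_\theta\phi$ over that set. We put $\Sigma_p=\mathrm{diag}(p)-pp^\top$ and
$$
m_r=\min(n_{1r},n_{2r}),\qquad m=\min_r m_r,\qquad \nu=\sum_r m_r^{-2}\le k/4,
$$
$$
b_r=\frac{2}{n_{1r}(n_{1r}-1)}+\frac{2}{n_{2r}(n_{2r}-1)}+\frac{4}{n_{1r}n_{2r}},\qquad \sigma^2=\mathrm{var}_\pi(T)=\sum_r b_r\,\mathrm{tr}(\Sigma_{\pi_r}^2).
$$
$\Phi$ is the standard normal distribution function, $\Phi(z_{1-\alpha})=1-\alpha$, and KL is the Kullback–Leibler divergence. Limits are taken as $k\to\infty$. The sample sizes, $d$ and $\pi$ may depend on $k$ unless they are said to be fixed.

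## 2 The statistic as a likelihood ratio

Fix a null point $\pi$, and for $s\ge0$ define
$$
\psi(s)=\log E_\pi e^{sT},\qquad dQ_s=e^{sT-\psi(s)}\,dP_\pi .
$$
Tilting by a statistic normally produces a law outside the model. However, (1) shows that $T_r$ is a *convex* quadratic function of the counts, because the bias correction adds squares. As a consequence (Theorem 1),
$$
Q_s=\int P_\theta\,\Lambda_s(d\theta) \tag{2}
$$
for an explicit prior $\Lambda_s$ on the parameter space.

Hence rejecting for large values of $T$ is a Neyman–Pearson test of $\pi$ against a mixture of multinomial models, for all sample sizes. The prior depends on $\pi$, but the statistic does not. Moreover, the mean of $D$ under the prior equals the mean of $T$ under $Q_s$, so the prior can be centred at the distance that is to be detected.

## 3 Comparison with the oracle

### 3.1 Arbitrary levels

Let $\phi$ be any test with guaranteed power at least $\beta$ on $\Theta(\rho)$. Theorem 2 gives an explicit $w=O_\beta(1+\sqrt{\rho+\nu})$ such that
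$$
P_\pi(T\ge\rho+2w)\le E_\pi\phi\qquad\text{for every null point }\pi .
$$
The test on the left has guaranteed power at least $\beta$ on $\Theta(\rho+3w)$. It does not involve $\pi$, whereas a different $\phi$ may be chosen for each $\pi$. Nothing is assumed about $k$, $d$, $\pi$ or the size of $E_\pi\phi$.

For bounded sample sizes, $w=o(\rho)$ as soon as $\rho/\sqrt k\to\infty$. For growing sample sizes we use the condition
$$
\sigma^2\ge\delta\nu\ \text{ for a fixed }\delta>0,\qquad m^2\nu\to\infty. \tag{C}
$$
It follows from the assumptions of [1], namely comparable sample sizes and $\mathrm{tr}(\Sigma_{\pi_r}^2)$ bounded away from zero. Under those assumptions, and when $m=o(k)$, Corollary 1 gives $w=o(\rho)$ whenever $\rho/\sigma\to\infty$. By Theorem 4(b), no smaller distances can be detected consistently. In this range, which is the one of main interest in [1], the oracle cannot reduce the detectable distance by any constant factor.

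### 3.2 Exponentially small levels

We speak of the *fixed design* when $d$, $n_{1r}=n_1$ and $n_{2r}=n_2$ are fixed, and the type I error is evaluated at $\pi=(\pi_0,\dots,\pi_0)$ for a fixed $\pi_0$ with positive entries. The *exponent* of a sequence of tests is $\limsup\{-k^{-1}\log E_\pi\phi_k\}$. For a statistic $f$ of one $2\times d$ table, put
$$
I_f(\rho)=\sup_{s\ge0}\{s\rho-\log E_\pi e^{sf}\}.
$$

By Theorem 3, the best exponent compatible with detecting $\Theta(k\rho)$, $0<\rho<2$, is $I_{T_1}(\rho)$, and $T$ attains it. Any inequivalent statistic that is summed over the groups has a strictly smaller exponent, whatever its critical value. This includes the two infeasible tests of [1].

### 3.3 Power of the three tests

Tests 1–3 of [1] reject when $T\ge z_{1-\alpha}\hat\sigma$. They differ in the $U$-statistics that estimate the traces in the null variance:

- Test 1 estimates each of $\mathrm{tr}(\Sigma_{p_r}^2)$, $\mathrm{tr}(\Sigma_{q_r}^2)$ and $\mathrm{tr}(\Sigma_{p_r}\Sigma_{q_r})$, and needs $m\ge4$.
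- Test 2 uses the estimator of $\mathrm{tr}(\Sigma_{p_r}\Sigma_{q_r})$ for all three.
- Test 3 uses the pooled sample.

Under (C), Theorem 4 shows that their local power is $\Phi(D(\theta)/\sigma-z_{1-\alpha})+o(1)$, and that the oracle cannot guarantee more. Here no upper bound on the sample sizes is needed.

## 4 Uniqueness of the statistic

Consider the fixed design. The statistic $T$ was chosen in [1] because its mean is zero under $H_0$ and positive otherwise. Many statistics share this feature. Call a nonzero statistic $f$ of one table a *discrepancy statistic* if $D_f(p,q)=E_{p,q}f$ is nonnegative and vanishes for $p=q$. Call it *symmetric* if it is unchanged by relabelling the categories.

Each such $f$ has its own alternatives,
$$
\Theta_f(k\rho)=\Big\{\theta:\sum_rD_f(p_r,q_r)\ge k\rho\Big\},
$$
and thresholding the sum of $f$ over the groups detects them with exponent $I_f(\rho)$. We call $f$ *efficient* at $\pi_0$ if, for all sufficiently small $\rho>0$, no sequence of tests whose guaranteed power on $\Theta_f(k\rho)$ tends to one has a larger exponent. Thus each statistic is judged against the alternatives it was made for.

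The answer depends on parity (Theorem 5). If $n_1$ or $n_2$ is even, $f$ is efficient exactly when $D_f$ is a quadratic form in $p-q$. The statistic of [1] is then the only symmetric efficient one, up to scale. If $n_1$ and $n_2$ are both odd, there are others.

## 5 A numerical example

Take $d=n_1=n_2=2$ and $\pi_0=(1/2,1/2)$. Let $X$ and $Y$ be the two counts in the first category.

| Table | Null probability | $T_1$ | Chi-square | Likelihood ratio |
|---|---|---|---|---|
| $\lvert X-Y\rvert=2$ | $1/8$ | $2$ | $4$ | $8\log2$ |
| $\lvert X-Y\rvert=1$ | $1/2$ | $0$ | $4/3$ | $6\log(4/3)$ |
| $X=Y=1$ | $1/4$ | $-1$ | $0$ | $0$ |
| $X=Y\ne1$ | $1/8$ | $0$ | $0$ | $0$ |

Each of the three statistics satisfies $f\ge T_1\max f/2$, with equality when every $p_r$ and $q_r$ is a vertex of the simplex. So the largest limiting critical value per group that detects $\Theta(k\rho)$ is $\rho\max f/2$, and the best exponent of $f$ is $I_f(\rho\max f/2)$.

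For $\rho=0.7$, the exponent of $T$ is $0.7\log2-\log1.25\approx0.262$, which no test can exceed. The likelihood ratio statistic gives about $0.023$ and the chi-square statistic about $0.017$.

## 6 Conclusions

When departures from homogeneity are measured by $D$, one statistic that ignores the null probabilities does essentially as well as an oracle that knows them. This holds at conventional levels and at exponentially small ones, under the conditions given in Section 3.

The results concern guaranteed power. A test aimed at a particular pattern can still be better against that pattern, as the pooled chi-square test is in Setting 3 of [1]. We do not treat exponentially small type II errors. When the sample sizes are at least of order $k$, our comparison is sharp at fixed levels and for $\rho\to\infty$, but we have not covered the range in between.

## 7 Appendix

Subsections 7.1–7.3 state the results, and Subsection 7.4 proves them.

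### 7.1 Finite sample results

**Theorem 1.** For every null point $\pi$ and every $s\ge0$, there is a prior $\Lambda_s$ satisfying (2), under which the pairs $(p_r,q_r)$ are independent. Moreover,
$$
E_{\Lambda_s}D=\psi'(s),\qquad \mathrm{var}_{\Lambda_s}(D)+E_{\Lambda_s}\mathrm{var}_\theta(T)=\psi''(s)\le4\psi'(s)+6\nu. \tag{3}
$$

**Theorem 2.** Let $\rho>0$, $0<\beta<1$, $\varepsilon=\min(\beta/3,1-\beta)$ and
$$
w=12/\varepsilon+\sqrt{(4\rho+6\nu)/\varepsilon}.
$$

(a) If $\phi$ has guaranteed power at least $\beta$ on $\Theta(\rho)$, then $P_\pi(T\ge\rho+2w)\le E_\pi\phi$ at every null point $\pi$.

(b) $P_\theta(T\ge\rho+2w)\ge\beta$ for all $\theta\in\Theta(\rho+3w)$.

**Corollary 1.** Fix $\beta\in(0,1)$ and $\delta>0$. Suppose that $m\nu\to\infty$ and $\rho/\sqrt\nu\to\infty$. Then there is $w=o(\rho)$, not depending on $\pi$, such that for large $k$ part (b) holds, and part (a) holds at every null point with $\sigma^2\ge\delta\nu$.

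For comparable sample sizes, $m\nu\to\infty$ means $m=o(k)$.

### 7.2 Error exponents and asymptotic power

**Theorem 3.** Consider the fixed design and let $0<\rho<2$. Restrict attention to sequences of tests whose guaranteed power on $\Theta(k\rho)$ has a positive lower limit.

(a) Their exponents are at most $I_{T_1}(\rho)$. The test $\{T\ge k\rho-k^{2/3}\}$ attains this exponent, and its guaranteed power tends to one.

(b) Suppose that $f$ is not of the form $aT_1+b$ with $a>0$. Then any such sequence of the form $\{\sum_rf(N_{1r},N_{2r})\ge kc_k\}$ has exponent strictly smaller than $I_{T_1}(\rho)$.

**Remark 1.** Part (b) applies to the chi-square and likelihood ratio statistics, with empty categories omitted. Indeed, they are nonnegative and vanish when all observations fall in one category. On that table $T_1=0$, and $T_1$ takes negative values on other tables.

A sequence of parameters $\theta$ is called *local* if
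$$
\Delta(\theta):=\sum_r m_r^{-2}\big(\|p_r-\pi_r\|^2+\|q_r-\pi_r\|^2\big)=o(\nu).
$$

**Theorem 4.** Assume (C) and fix $\alpha\in(0,1)$.

(a) Along every local sequence, the power of Tests 2 and 3, and of Test 1 if $m\ge4$, is $\Phi(D(\theta)/\sigma-z_{1-\alpha})+o(1)$.

(b) Let $t>0$, and let $\phi_k$ be any tests with $\limsup E_\pi\phi_k\le\alpha$. Then there is a local sequence with $D(\theta)/\sigma\to t$ and $\limsup E_\theta\phi_k\le\Phi(t-z_{1-\alpha})$.

### 7.3 Efficient statistics

**Theorem 5.** Consider the fixed design.

(a) Suppose that $n_1n_2$ is even. A discrepancy statistic $f$ is efficient at $\pi_0$ if and only if $D_f(p,q)=(p-q)^\top A(p-q)$ for a positive semidefinite matrix $A$. The symmetric efficient statistics are the positive multiples of $T_1$.

(b) Suppose that $n_1n_2$ is odd. Then there is a symmetric discrepancy statistic that is efficient at every $\pi_0$ with positive entries and whose mean is not a quadratic form.

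### 7.4 Proofs

In this subsection $C$ denotes a positive constant that may change from line to line. In Lemma 1 it is absolute. When a single group is considered, we omit the index $r$ from the parameters and sample sizes.

**Lemma 1.** There is an absolute constant $c_0>0$ with the following properties. For every $\theta$ one can write $T_r=\|p_r-q_r\|^2+L_r+R_r$, where $L_r$ and $R_r$ are centred and uncorrelated, $L_r=0$ if $p_r=q_r$, and
$$
\mathrm{var}_\theta(L_r)\le\frac{4\|p_r-q_r\|^2}{m_r},\qquad \mathrm{var}_\theta(R_r)\le\frac6{m_r^2},\qquad E_\theta e^{c_0m_r|R_r|}\le C. \tag{4}
$$
Moreover,
$$
|\psi''(s)-\sigma^2|\le C|s|\nu/m\qquad\text{for }|s|\le c_0m/2. \tag{5}
$$

**Proof.** Let $\xi_u$ and $\eta_v$ be the indicator vectors of the observations in the two samples, centred at $p$ and $q$. Then $L=2(p-q)^\top(\bar\xi-\bar\eta)$ and $R=U_1+U_2-2\bar\xi^\top\bar\eta$. Here $U_1$ is the average of $\xi_u^\top\xi_v$ over $u\ne v$, and $U_2$ is defined likewise. These terms are uncorrelated, and
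$$
\mathrm{var}(R)=\frac{2\,\mathrm{tr}(\Sigma_p^2)}{n_1(n_1-1)}+\frac{2\,\mathrm{tr}(\Sigma_q^2)}{n_2(n_2-1)}+\frac{4\,\mathrm{tr}(\Sigma_p\Sigma_q)}{n_1n_2}. \tag{6}
$$
For a unit vector $x$, $x^\top\Sigma_px$ is the variance of a variable with range at most $\sqrt2$, so it is at most $1/2$. Also $\mathrm{tr}(\Sigma_p)\le1$ and $b_r\le12/m_r^2$. This gives the two variance bounds.

Since $\|\xi_u\|^2\le2$, we have $|U_1|\le2\|\bar\xi\|^2+4/n_1$. Hence
$$
m_r|R|\le3n_1\|\bar\xi\|^2+3n_2\|\bar\eta\|^2+8.
$$
We have $E\|\bar\xi\|\le n_1^{-1/2}$, and changing one observation changes $\|\bar\xi\|$ by at most $\sqrt2/n_1$. The bounded differences inequality gives $P(\sqrt{n_1}\|\bar\xi\|>1+t)\le e^{-t^2}$. The same holds for $\bar\eta$, and the exponential bound follows.

Under $P_\pi$ we have $T_r=R_r$, and $E_\pi e^{sT_r}\ge1$ by Jensen's inequality. For $|s|\le c_0m/2$, the third cumulant of $T_r$ under the tilted law is therefore bounded in absolute value by $8E_\pi(|R_r|^3e^{|sR_r|})\le Cm_r^{-3}$. Thus $|\psi'''(s)|\le C\nu/m$, and (5) follows because $\psi''(0)=\sigma^2$. $\Box$

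Call a positive finite function $F$ of one table an *exponential mixture* if
$$
F(N_1,N_2)=\int\exp(a^\top N_1+b^\top N_2)\,\mu(da,db)
$$
for a positive measure $\mu$. This class is closed under products and under convergent sums with positive coefficients. It contains $e^h$ for every convex polynomial $h$ of degree at most two, because $e^{\|x\|^2/2}=Ee^{Z^\top x}$ for a standard normal vector $Z$.

**Lemma 2.** If $F$ is an exponential mixture, the law with density $F/E_{\pi,\pi}F$ with respect to the one-table law $P_{\pi,\pi}$ is a mixture of the laws $P_{p,q}$.

**Proof.** Let $z(a)=\sum_j\pi_je^{a_j}$ and $\pi^a=(\pi_je^{a_j}/z(a))_j$. Then
$$
e^{a^\top N_1+b^\top N_2}\,dP_{\pi,\pi}=z(a)^{n_1}z(b)^{n_2}\,dP_{\pi^a,\pi^b}.
$$
The mixing law is the image under $(a,b)\mapsto(\pi^a,\pi^b)$ of the probability measure proportional to $z(a)^{n_1}z(b)^{n_2}\mu(da,db)$. $\Box$

**Proof of Theorem 1.** By (1), $e^{sT_r}$ is an exponential mixture. Explicitly, $\mu$ is proportional to the law of
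$$
a=\frac{\sqrt{2s}}{n_1}\Big(Z_0+\frac{Z_1}{\sqrt{n_1-1}}\Big),\qquad b=\frac{\sqrt{2s}}{n_2}\Big(-Z_0+\frac{Z_2}{\sqrt{n_2-1}}\Big),
$$
where $Z_0,Z_1,Z_2$ are independent $N(0,I_d)$ vectors. Apply Lemma 2 in each group and take the product of the mixing laws.

Under $Q_s$, the statistic $T$ has mean $\psi'(s)$ and variance $\psi''(s)$. Since $E_\theta T=D(\theta)$, conditioning on $\theta$ gives the two equalities in (3). Put $D_r=\|p_r-q_r\|^2\le2$. Independence and (4) give
$$
\psi''(s)\le\sum_rE_{Q_s}T_r^2\le\sum_rE_{\Lambda_s}\big(D_r^2+2D_r+6m_r^{-2}\big)\le4\psi'(s)+6\nu.\qquad\Box
$$

**Proof of Theorem 2.** Put $c=\rho+2w$. The choice of $w$ ensures that
$$
4(\rho+3w)+6\nu\le\varepsilon w^2. \tag{7}
$$

(a) The function $\psi'$ is continuous and $\psi'(0)=0$. As $s\to\infty$, it tends to the largest value that $T$ takes with positive $P_\pi$-probability. If that value is at most $\rho+w$, then $P_\pi(T\ge c)=0$ and there is nothing to prove.

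Otherwise choose $s>0$ with $\psi'(s)=\rho+w$. By (3) and (7), $\psi''(s)\le\varepsilon w^2$. Chebyshev's inequality and (3) give
$$
\Lambda_s(D<\rho)\le\varepsilon,\qquad Q_s(T\ge c)\le\varepsilon.
$$
By (2), $E_{Q_s}\phi\ge\beta-\varepsilon$. Hence $E_{Q_s}\{\phi\,1(T<c)\}\ge\beta-2\varepsilon\ge\varepsilon$. Changing measure,
$$
E_\pi\phi\ \ge\ e^{\psi(s)-sc}E_{Q_s}\{\phi\,1(T<c)\}\ \ge\ e^{\psi(s)-sc}Q_s(T\ge c)\ \ge\ P_\pi(T\ge c).
$$

(b) For $D=D(\theta)>c$, (4) and Chebyshev's inequality give
$$
P_\theta(T<c)\le\frac{4D/m+6\nu}{(D-c)^2}. \tag{8}
$$
The right-hand side decreases in $D$. By (7), it is at most $\varepsilon\le1-\beta$ at $D=\rho+3w$. $\Box$

**Proof of Corollary 1.** By (5) and $\sigma^2\le6\nu$, there is $s_1>0$, depending only on $\delta$, such that $\delta\nu/2\le\psi''\le7\nu$ on $[0,s_1m]$ whenever $\sigma^2\ge\delta\nu$. Put $c_1=\min(1,s_1\delta/4)$. Then $\psi'(s_1m)\ge2c_1m\nu$.

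If $\rho>c_1m\nu$, take $w$ from Theorem 2. Along these $k$ we have $\rho\to\infty$, so $w=o(\rho)$.

If $\rho\le c_1m\nu$, take $w=\sqrt{22\nu/\varepsilon}=o(\rho)$. For large $k$ we have $w\le\rho$, so the solution of $\psi'(s)=\rho+w$ lies in $[0,s_1m]$. Hence $\psi''(s)\le\varepsilon w^2$, which is the only bound used in the proof of (a). At $D=\rho+3w\le4m\nu$, the numerator in (8) is at most $22\nu=\varepsilon w^2$. This gives (b). $\Box$

For the fixed design, let $P_0$ be the null law of one table. It has full support on a finite set. Let $\mathcal C$ be the set of mixtures of the laws $P_{p,q}$, which is convex and compact. Let $Q_{f,s}$ be the law proportional to $e^{sf}P_0$, and write $Qf$ for the mean of $f$ under $Q$.

We use the following form of Stein's lemma:
$$
\liminf E_{Q^{\otimes k}}\phi_k>0\quad\Longrightarrow\quad\text{the exponent of }\phi_k\text{ is at most }\mathrm{KL}(Q\|P_0). \tag{9}
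$$
It follows by changing measure on the event that the log-likelihood ratio is at most $k\{\mathrm{KL}(Q\|P_0)+\eta\}$, for arbitrary $\eta>0$. We also use Cramér's theorem and the method of types bound. The latter says that the empirical law of the $k$ tables lies in a set $\Gamma$ with null probability at most $\exp\{-k\inf_{Q\in\Gamma}\mathrm{KL}(Q\|P_0)+O(\log k)\}$. See [3, Chapter 2] for both.

**Lemma 3.** Let $f$ be a discrepancy statistic, $s>0$ and $\rho=Q_{f,s}f$.

(i) The test $\{\sum_rf(N_{1r},N_{2r})\ge k\rho-k^{2/3}\}$ has guaranteed power tending to one on $\Theta_f(k\rho)$. Its exponent is $I_f(\rho)=\mathrm{KL}(Q_{f,s}\|P_0)$.

(ii) Suppose that $Q_{f,s'}\in\mathcal C$ for all $s'>s$. Then no sequence of tests whose guaranteed power on $\Theta_f(k\rho)$ has a positive lower limit has a larger exponent.

(iii) Suppose that $Q_{f,s}\notin\mathcal C$. Then some sequence of tests with guaranteed power tending to one on $\Theta_f(k\rho)$ has a larger exponent.

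**Proof.** Since $f$ is not constant and $P_0f=0$, the map $s\mapsto Q_{f,s}f$ is an increasing continuous bijection from $(0,\infty)$ onto $(0,\max f)$. Part (i) follows from Chebyshev's inequality, Cramér's theorem and the continuity of $I_f$ on that interval.

(ii) For $s'>s$, the law $Q_{f,s'}^{\otimes k}$ arises from independent and identically distributed pairs $(p_r,q_r)$ with $ED_f=Q_{f,s'}f>\rho$. By the law of large numbers, they lie in $\Theta_f(k\rho)$ with probability tending to one. Hence
$$
\liminf E_{Q_{f,s'}^{\otimes k}}\phi_k>0. \tag{10}
$$
Apply (9) and let $s'\downarrow s$.

(iii) Let $\mathcal C_\rho=\{Q\in\mathcal C:Qf\ge\rho\}$. If this set is empty, so is $\Theta_f(k\rho)$, and the test that never rejects will do. Otherwise, for $Q\in\mathcal C_\rho$,
$$
\mathrm{KL}(Q\|P_0)=\mathrm{KL}(Q\|Q_{f,s})+sQf-\log P_0e^{sf}\ \ge\ \mathrm{KL}(Q\|Q_{f,s})+I_f(\rho).
$$
By compactness, $\min_{Q\in\mathcal C_\rho}\mathrm{KL}(Q\|P_0)>I_f(\rho)$.

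In the manner of [7], reject when the empirical law $\hat Q$ of the tables is within Euclidean distance $k^{-1/3}$ of $\mathcal C_\rho$. For $\theta\in\Theta_f(k\rho)$ we have $E_\theta\hat Q\in\mathcal C_\rho$ and $E_\theta\|\hat Q-E_\theta\hat Q\|^2\le1/k$. So the guaranteed power tends to one. By the method of types and the continuity of $\mathrm{KL}(\cdot\|P_0)$, the exponent is at least the minimum above. $\Box$

**Proof of Theorem 3.** We have $\max T_1=2$, so $\rho=Q_{T_1,s}T_1$ for some $s>0$. Part (a) follows from Theorem 1 and Lemma 3(i)–(ii).

For (b), a constant $f$ gives a test that always rejects for large $k$, with exponent zero. Let $f$ be nonconstant and write $Q^*=Q_{T_1,s}$. Statement (10) for the tilts of $T_1$ and the law of large numbers give $\limsup c_k\le Q_{T_1,s'}f$ for all $s'>s$. Hence $\limsup c_k\le Q^*f$.

On signed measures $h$ of total mass zero, the functionals $hf$ and $hT_1$ are nonzero and are not positively proportional. So some such $h$ satisfies $hf>0>hT_1$. For small $\eta>0$, $Q=Q^*+\eta h$ is a probability law. The derivative of $\mathrm{KL}(Q\|P_0)$ at $\eta=0$ is $s\,hT_1<0$, so $\mathrm{KL}(Q\|P_0)<I_{T_1}(\rho)$ for small $\eta$. Since $Qf>\limsup c_k$, the test rejects with $Q^{\otimes k}$-probability tending to one. Now apply (9). $\Box$

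**Proof of Theorem 4.** Under (C) and (4), $\sigma^2$ is of the same order as $\nu$, and $m\sigma\to\infty$.

*Variances.* For independent indicator vectors $\zeta_1,\dots,\zeta_4$ with laws $a_1,\dots,a_4$, let $\kappa(a_1,\dots,a_4)$ be the mean of the kernel
$$
\tfrac14\{(\zeta_1-\zeta_2)^\top(\zeta_3-\zeta_4)\}^2\in[0,1].
$$
Then $\kappa(p,p,q,q)=\mathrm{tr}(\Sigma_p\Sigma_q)$. Given three of the observations, the kernel is constant in the fourth except on at most two categories. So replacing one argument $a$ by $a'$ changes $\kappa$ by at most $2\|a-a'\|$.

For each of the three tests, $\hat\sigma^2=\sum_rY_r$, where $Y_r$ is $b_r$ times a weighted average of this kernel over quadruples of distinct observations in group $r$. Thus both $E_\theta Y_r$ and (6) equal $b_r$ times an average of values of $\kappa$ with arguments in $\{p_r,q_r\}$. By the Cauchy–Schwarz inequality,
$$
|E_\theta\hat\sigma^2-\sigma^2|+\Big|\sum_r\mathrm{var}_\theta(R_r)-\sigma^2\Big|\le C\sqrt{\nu\Delta(\theta)}. \tag{11}
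$$
Also $\mathrm{var}_\theta(\hat\sigma^2)\le\sum_rb_r^2\le C\nu/m^2=o(\nu^2)$. Hence $\hat\sigma/\sigma\to1$ in probability along local sequences.

(a) Passing to subsequences, we may assume that $D/\sigma$ converges in $[0,\infty]$. If the limit is infinite, then $\mathrm{var}_\theta(T)\le4D/m+6\nu=o(D^2)$, and the power tends to one. If it is finite, then $\sum_rL_r$ has variance at most $4D/m=o(\sigma^2)$. By (4), $\sum_rE_\theta|R_r|^3\le C\nu/m=o(\sigma^3)$. Lyapunov's theorem and (11) show that $(T-D)/\sigma$ is asymptotically standard normal. This proves (a).

(b) Take $s=t/\sigma=o(m)$. By (5), $\psi''=\sigma^2\{1+o(1)\}$ uniformly on $[-K/\sigma,K/\sigma]$ for each fixed $K$. Thus $\psi(x/\sigma)\to x^2/2$ for every real $x$. By convergence of moment generating functions, $T/\sigma$ tends in law to $N(0,1)$ under $P_\pi$ and to $N(t,1)$ under $Q_s$.

For $B=\{T>\sigma z_{1-\alpha}\}$, the Neyman–Pearson inequality reads
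$$
E_{Q_s}\phi_k-Q_s(B)\le e^{tz_{1-\alpha}-\psi(s)}\{E_\pi\phi_k-P_\pi(B)\}.
$$
Therefore $\limsup E_{Q_s}\phi_k\le\Phi(t-z_{1-\alpha})$.

It remains to locate the prior. Let $U_{1r}$ be the statistic $U_1$ of Lemma 1, with the indicators centred at $\pi_r$. It is unbiased for $\|p_r-\pi_r\|^2$, and $E_\pi U_{1r}^2\le2/m_r^2$. By (2), the Cauchy–Schwarz inequality and (4), for large $k$,
$$
E_{\Lambda_s}\|p_r-\pi_r\|^2=\frac{E_\pi\{U_{1r}(e^{sT_r}-1)\}}{E_\pi e^{sT_r}}\le\frac{Cs}{m_r^2}.
$$
The same bound holds for $q_r$. Hence $E_{\Lambda_s}\Delta\le Cs\nu/m^2=o(\nu)$.

By (11), $E_{\Lambda_s}\mathrm{var}_\theta(T)\ge\sigma^2-o(\sigma^2)$. Then (3) gives $\mathrm{var}_{\Lambda_s}(D)=o(\sigma^2)$ and $E_{\Lambda_s}D=t\sigma+o(\sigma)$. Consequently, for some $\eta_k\to0$, the set
$$
\mathcal A_k=\{\theta:\Delta(\theta)\le\eta_k\nu,\ |D(\theta)/\sigma-t|\le\eta_k\}
$$
has prior probability tending to one. It contains a point $\theta$ with $E_\theta\phi_k\le E_{Q_s}\phi_k/\Lambda_s(\mathcal A_k)$. These points form the required sequence. $\Box$

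**Proof of Theorem 5(a).** Put $n=n_1+n_2$. By completeness of the multinomial family, $D_f$ determines $f$.

*Sufficiency.* If $D_f=(p-q)^\top A(p-q)$ and $a$ is the diagonal of $A$, then
$$
f=(\hat p-\hat q)^\top A(\hat p-\hat q)+\frac{\hat p^\top A\hat p-a^\top\hat p}{n_1-1}+\frac{\hat q^\top A\hat q-a^\top\hat q}{n_2-1}.
$$
This is a convex quadratic polynomial, so $f$ is efficient by Lemmas 2 and 3(ii).

*Necessity.* Let $f$ be efficient. By Lemma 3(iii), $Q_{f,s}=\int P_{p,q}\,\Lambda_{f,s}(dp,dq)$ for all small $s>0$ and some mixing laws $\Lambda_{f,s}$. Equip $V=\{x\in\mathbb R^d:\sum_jx_j=0\}$ with the inner product $\langle x,u\rangle=\sum_jx_ju_j/\pi_{0j}$ and its norm $|\cdot|$. Put $u=p-\pi_0$, $v=q-\pi_0$ and $\mu_s=\Lambda_{f,s}/s$.

For small $x,y\in V$, the mean of $dP_{p,q}/dP_0$ under $P_{\pi_0+x,\pi_0+y}$ is $(1+\langle x,u\rangle)^{n_1}(1+\langle y,v\rangle)^{n_2}$. Also $(dQ_{f,s}/dP_0-1)/s\to f$ as $s\downarrow0$. Therefore
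$$
g(x,y):=D_f(\pi_0+x,\pi_0+y)=\lim_{s\downarrow0}\int\big\{(1+\langle x,u\rangle)^{n_1}(1+\langle y,v\rangle)^{n_2}-1\big\}\,d\mu_s .
$$
These polynomials have bounded degree and converge on an open set, so their coefficients converge. For $(i,j)\ne(0,0)$, the part of $g$ of degree $i$ in $x$ and $j$ in $y$ is thus
$$
g_{ij}(x,y)=\binom{n_1}{i}\binom{n_2}{j}\lim_{s\downarrow0}\int\langle x,u\rangle^i\langle y,v\rangle^j\,d\mu_s, \tag{12}
$$
with uniform convergence on bounded sets. Summing $g_{20}$ and $g_{02}$ over an orthonormal basis shows that
$$
\int(|u|^2+|v|^2)\,d\mu_s=O(1). \tag{13}
$$

Near the origin, $g$ is nonnegative and vanishes on $x=y$. So $g$ and its gradient vanish on the whole diagonal. For fixed $x$, the polynomial $(a,b)\mapsto g(ax,bx)$ is then divisible by $(a-b)^2$. The quotient has degree at most $n_1-2$ in $a$ and at most $n_2-2$ in $b$. Hence $g(ax,bx)$ has total degree at most $n-2$, that is,
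$$
g_{ij}(x,x)=0\qquad\text{for }i+j\ge n-1. \tag{14}
$$

Let $i_0$ and $j_0$ be the largest even integers not exceeding $n_1$ and $n_2$. Both are at least 2. *Because $n_1n_2$ is even*, $i_0+j_0\ge n-1$. For unit vectors $u$ and $v$, the average of $\langle x,u\rangle^{i_0}\langle x,v\rangle^{j_0}$ over the unit sphere of $V$ is positive. By compactness it is bounded away from zero. Averaging (12) with $y=x$ and using (14), we obtain
$$
\int|u|^{i_0}|v|^{j_0}\,d\mu_s\to0. \tag{15}
$$

Now let $i,j\ge1$ with $i+j\ge3$, and let $\eta>0$. The vectors $u$ and $v$ are bounded. Distinguishing whether $\min(|u|,|v|)\le\eta$ or not, we get
$$
|u|^i|v|^j\le C\eta(|u|^2+|v|^2)+C_\eta|u|^{i_0}|v|^{j_0}.
$$
By (12), (13) and (15), letting $\eta\downarrow0$ gives $g_{ij}=0$.

Thus $g(x,y)=g_1(x)+g_2(y)+g_{11}(x,y)$, with $g_{11}$ bilinear. Since the gradient of $g$ vanishes on the diagonal, $\nabla g_1$ and $\nabla g_2$ are linear. Hence $g$ is a quadratic form. It is positive semidefinite and vanishes on the diagonal, so it depends only on $x-y=p-q$.

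Finally, a quadratic form on $V$ that is invariant under permutations of the coordinates is a multiple of $\|\cdot\|^2$. $\Box$

**Proof of Theorem 5(b).** Now $n_1,n_2\ge3$ are odd and $n=n_1+n_2$ is even. For real $u$ and $v$, let $e_j(u,v)$ be the homogeneous part of degree $j$ of $(1+u)^{n_1}(1+v)^{n_2}$. Let $W$ be the linear span of the polynomials $u\,\partial_ue_j$ and $v\,\partial_ve_j$, $3\le j\le n$.

*Step 1. Every nonzero element of $W$ takes both signs in every neighbourhood of the origin.* It suffices to show that its lowest nonzero homogeneous part takes both signs. By Euler's identity, that part has the form $S=\gamma e_j+\gamma'u\,\partial_ue_j$.

If $j$ is odd, $S$ is an odd function. If $j=n$, $S$ is a multiple of $u^{n_1}v^{n_2}$, which takes both signs because $n_1$ is odd.

In the remaining cases $4\le j\le n-2$. Put $l=n-j$. Since $e_j(u,v)$ is the coefficient of $z^l$ in $(z+u)^{n_1}(z+v)^{n_2}$,
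$$
F(t):=e_j(t-1,t)=\frac1{l!}\frac{d^l}{dt^l}\{(t-1)^{n_1}t^{n_2}\}.
$$
By repeated use of Rolle's theorem, $F$ has $\min(n_1,n_2,j,l)\ge2$ zeros in $(0,1)$, all of them simple. If $\gamma'=0$, then $S(t-1,t)=\gamma F(t)$ changes sign. Suppose that $\gamma'\ne0$. At a zero of $F$, Euler's identity gives $u\,\partial_ue_j=t(t-1)F'(t)$. So $S(t-1,t)$ has opposite signs at two consecutive zeros of $F$ in $(0,1)$.

*Step 2. A positive measure that annihilates $W$.* Let $B=[-1/2,1/2]^2$. By Step 1, the convex function $G\mapsto\int_Be^{G}\,du\,dv$ tends to infinity along every ray of the finite-dimensional space $W$. It therefore has a minimizer $G_0$. The first order conditions say that the measure $d\mu=e^{G_0}\,du\,dv$ on $B$ satisfies $\int G\,d\mu=0$ for all $G\in W$.

*Step 3. The statistic.* Let $X$ and $Y$ be the two counts in one category, whose probabilities are $x$ and $y$. The function
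$$
h(X,Y)=\int(1+u)^X(1+v)^Y\,d\mu
$$
is an exponential mixture. Its mean is $\sum_{j=0}^nM_j(x,y)$, where $M_j(x,y)=\int e_j(xu,yv)\,d\mu$. For $j\ge3$, Step 2 says that both partial derivatives of the homogeneous polynomial $M_j$ vanish at $(1,1)$. Hence each of these $M_j$ is divisible by $(x-y)^2$, and
$$
\sum_{j\ge3}M_j=(x-y)^2J(x,y)
$$
for a polynomial $J$.

Let $h_2(X,Y)$ be the polynomial of degree at most two whose mean is $M_0+M_1+M_2$, and let
$$
h_0(X,Y)=\frac{X(X-1)}{n_1(n_1-1)}+\frac{Y(Y-1)}{n_2(n_2-1)}-\frac{2XY}{n_1n_2}.
$$
The mean of $h_0$ is $(x-y)^2$, and its quadratic part is positive definite. Choose $K>\max_{[0,1]^2}|J|$ so large that $Kh_0-h_2$ is convex. Define $f$ as the sum of $h+Kh_0-h_2$ over the $d$ categories. Then
$$
D_f(p,q)=\sum_{i=1}^d(p_i-q_i)^2\{K+J(p_i,q_i)\},
$$
where $p_i$ and $q_i$ here denote coordinates. So $f$ is a symmetric discrepancy statistic.

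For $s>0$, both $e^{sh}=\sum_{l\ge0}s^lh^l/l!$ and $e^{s(Kh_0-h_2)}$ are exponential mixtures, and hence so is $e^{sf}$. By Lemmas 2 and 3(ii), $f$ is efficient at every $\pi_0$ with positive entries.

It remains to check that $D_f$ is not quadratic. The degree count that gave (14) shows that $M_{n-1}=M_n=0$. The coefficient of $x^{n_1-1}y^{n_2-1}$ in $M_{n-2}$ is
$$
n_1n_2\int u^{n_1-1}v^{n_2-1}\,d\mu>0,
$$
since both exponents are even. Take $p=(x,1-x,0,\dots,0)$ and $q=(y,1-y,0,\dots,0)$. As $n-2$ is even and at least 4, the part of $D_f(p,q)$ of degree $n-2$ in $(x,y)$ is $2M_{n-2}\ne0$. $\Box$
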